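# First-order generalization transitions in noisy tree networks: a wrong student temperature delays learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-layer perceptrons with a fixed number of non-overlapping receptive fields, Gaussian inputs and a permutation-invariant Boolean output function, trained on labels corrupted by output noise. Schottky and Krey asked how the transition from guessing to generalization moves when the student temperature differs from the teacher's. We prove that for every such network of order index at least three, and every flip probability in $(0,1/2)$, each other positive temperature delays the transition by an extensive number of examples. The same holds for every other positive Gibbs weight that depends only on the label and the hidden outputs, unless it is equivalent to the true likelihood. Near the teacher's temperature the delay is at most quadratic in the mismatch. At a first-order transition of order index two, we prove that the mismatched student misses the jump. For parity machines with at least three hidden units whose transition lies above the storage capacity, all minimum-error students miss it too. No assumption about replica symmetry or its breaking is made.

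## 1 Introduction and overview

### 1.1 The question and the model

Some networks learn nothing until the training set reaches a critical size [3]. Schottky [2] classified these "Aha" transitions for tree networks, and Schottky and Krey [1] extended the replica calculation to noisy teachers. In section 4.4.2 of [1] they ask how the transition shifts when the student's temperature $T_s$ differs from the teacher's temperature $T_t$. They observe that, by Bayes optimality, it cannot come earlier. This leaves open whether it comes later, and hence whether training with noise gains anything at the transition. We settle this for first-order transitions at all positive temperatures.

The network has $N=KM$ inputs, with $K$ fixed and $M\to\infty$. Hidden unit $k$ has a unit coupling vector $w_k\in\mathbb R^M$ and a standard Gaussian input $\xi_k$ (the inputs in [1] are binary). Its field is $h_k=w_k\cdot\xi_k$ and its output is $\sigma_k=\operatorname{sgn}h_k$. The answer of the network is
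$$B(\sigma)=\sum_{S\subseteq\{1,\dots,K\}}b_S\prod_{k\in S}\sigma_k\in\{\pm1\}.$$
We assume that $B$ is non-constant and invariant under a transitive group $\Gamma$ of permutations of the units. Its *order index* $n$ is the least size of a non-empty $S$ with $b_S\ne0$. The parity machine has $n=K$.

The teacher $w^t$ is drawn from the uniform probability measure $dw$. The number $p$ of examples is Poisson with mean $\alpha N$. Each label $y$ is the teacher's answer, flipped with probability $p_f=1/(1+e^{\beta_t})$, where $0<\beta_t=1/T_t<\infty$. Put $\theta=1-2p_f$.

A student with overlaps $R_k=w_k\cdot w_k^t$ disagrees with the noise-free teacher with probability
$$\epsilon(w)=\epsilon_*-\tfrac12\mathcal C(R),\qquad \mathcal C(R)=\sum_{S\neq\emptyset}b_S^2\prod_{k\in S}\tfrac2\pi\arcsin R_k .$$
Here $\epsilon_*=(1-b_\emptyset^2)/2$ is the error of an untrained student.

Given a weight $u(y,\sigma)>0$, the *Gibbs student* is drawn from the measure proportional to $\prod_\mu u(y^\mu,\sigma^\mu(w))\,dw$. Temperature $T_s=1/\beta_s$ means $u=e^{-\beta_s1[y\ne B(\sigma)]}$. The true likelihood, suitably normalized, is
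$$\phi(y,\sigma)=\frac{1+\theta yB(\sigma)}{1+\theta yb_\emptyset}.$$
We call $u$ *matched* if $u(y,\varsigma_1\sigma_1,\dots,\varsigma_K\sigma_K)=c_y\phi(y,\sigma)$ for some fixed signs $\varsigma_k$ and constants $c_y$. Among temperatures only $T_s=T_t$ is matched.

Let $\mathbb P_0$ be the model in which the labels have their correct mean $\theta b_\emptyset$ but are independent of each other and of the inputs. Let $ND(\alpha)$ be the relative entropy of the actual training set with respect to $\mathbb P_0$. Define $\alpha_c=\alpha_c(N)$ by $D(\alpha_c)=N^{-1/4}$. We show in section 3.1 that $\alpha_c$ stays in a compact subset of $(0,\infty)$. Its limit is not needed.

The critical loading for a second-order transition given in [1] is
$$\bar\alpha=\frac{\pi^2}{8\omega\sum_{|S|=2}b_S^2},\qquad \omega=\frac{\theta^2}{1-\theta^2b_\emptyset^2}.$$
Our hypothesis says that learning sets in before this point:
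$$n\ge2\quad\text{and}\quad\limsup\alpha_c<\bar\alpha. \tag{F}$$
For $n\ge3$ we have $\bar\alpha=\infty$, so (F) always holds.

### 1.2 Results

Below, $\alpha$ may depend on $N$. The abbreviation "w.h.p." means with probability tending to one over the teacher, the examples and the student. The first theorem identifies $\alpha_c$ as the optimal threshold and shows that the transition there is a jump.

**Theorem 1.** *Assume (F).*

*(a) If $\alpha\le\alpha_c-\delta$ for a fixed $\delta>0$, no algorithm beats the best constant answer by more than $o(1)$ in expected error.*

*(b) There are $c_0,C_0>0$ such that, if $C_0(\beta_s-\beta_t)^2\le\alpha-\alpha_c\le c_0$, the Gibbs student at temperature $T_s$ has $\epsilon\le\epsilon_*-c_0$ w.h.p. This includes $T_s=T_t$ at $\alpha=\alpha_c$.*

Our main result is the converse.

**Theorem 2.** *Assume (F), and let $u$ be any weight that is not matched. For every $\tau>0$ there is $\delta>0$ such that, for $\alpha_c\le\alpha\le\alpha_c+\delta$, the Gibbs student has $|R|\le\tau$ w.h.p.*

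*If $n\ge3$, then $\delta$ can be chosen independently of $\tau$. Thus $\epsilon\to\epsilon_*$ in probability throughout the window.*

For $n\geq3$ the phase boundary is therefore re-entrant. For each $0<T_s<T_t$ there is a range of $\alpha$ in which cooling from $T_t$ to $T_s$ turns a generalizing student into a guessing one.

At zero temperature we treat the parity machine. Let $Ne_0$ be the expected minimal number of training errors under $\mathbb P_0$ at loading $\alpha_c$. Only students with non-vanishing fields on the training set are admitted.

**Theorem 3.** *Let $B$ be the parity of $K\ge3$ units, and suppose $\liminf e_0>0$. For every $\tau>0$ there is $\delta>0$ such that, for $\alpha_c\le\alpha\le\alpha_c+\delta$, w.h.p. every student minimizing the training error has $\epsilon\ge\frac12-\tau$.*

*The hypothesis holds for each $K\ge3$ when $p_f$ is close enough to $\frac12$, and for each $p_f\in(0,\frac12)$ when $K$ is large enough.*

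### 1.3 Relation to earlier work

Optimal training temperatures for the simple perceptron were computed with replicas in [1,4,5]. Rigorous learning curves are known for matched students [6,7], and a variational formula is now available for the free energy of the single spherical random perceptron [8]. We use none of these formulas.

For spin glasses, the analogous question is whether the ferromagnetic boundary below the Nishimori point is vertical or re-entrant. Nishimori, Ohzeki and Okuyama [9] relate it to temperature chaos. Nishimori [10] derives re-entrance near the triple point of the Ising $p$-spin model. Pei [11] proves verticality for the Sherrington–Kirkpatrick model and re-entrance for other spin models. We know of no earlier proof of a strict delay for multilayer perceptrons.

A first-order transition does not by itself force a delay. In the spherical spiked tensor model, maximum likelihood attains the optimal threshold [12], in contrast to Theorem 3.

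We borrow quiet planting from [13,14] and the overlap concentration argument of section 3.2 from [15]. Standard concentration, Gaussian and Poisson tools are in [16–18].

### 1.4 Overview

At $\alpha_c$, free energies cannot distinguish the training set from random labels. We modify the teacher so that this remains true, up to a negligible error, while students correlated with the teacher gain free energy. Before the modification these students must therefore have been strictly subdominant.

- Section 2 computes the response of a Gibbs ensemble to one more example.
- Section 3 treats matched students, for the original and the modified teacher.
- Section 4 constructs the modification and proves Theorem 2.
- Section 5 proves Theorem 3.
- Section 6 contains the conclusions.

## 2 Basic tools

### 2.1 Restricted free energies

Write $t=h(w^t)$ for the teacher's fields, and $\nu_0$ for the law of $(y,t)$ under $\mathbb P_0$ with an independent teacher.

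Let $\varphi(y,t)$ be bounded above and away from zero, with Gaussian mean 1 for each $y$. Under $\mathbb P_\varphi$, given $w^t$, each example has density $\varphi(y,h(w^t))$ with respect to its law under $\mathbb P_0$. The actual model is $\varphi=\phi(y,\operatorname{sgn}t)$. For a set $\Sigma$ of overlap vectors put
$$Z_u(\Sigma)=\int_{R(w)\in\Sigma}\prod_\mu u\;dw,\qquad \mathcal F_\varphi(\Sigma)=\frac1N\mathbb E_\varphi\ln Z_u(\Sigma).$$
We omit $\Sigma$ when there is no restriction, and write $\mathcal F_0$ for the value under $\mathbb P_0$. The likelihood ratio of the training set is $Z_\varphi$, so its relative entropy per coupling is $D(\varphi,\alpha)=N^{-1}\mathbb E_\varphi\ln Z_\varphi$.

We use three facts, always with $\alpha$ bounded.

- **Concentration.** A quantity that changes by $O(1)$ when an example is added has variance $O(N)$ given $w^t$. By rotation invariance, the conditional laws of our free energies and minimal errors do not depend on $w^t$. Hence they concentrate.
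- **Comparison with random labels.** If such a quantity $X$ depends only on the training set, then
$$|\mathbb E_\varphi X-\mathbb E_0X|\le CN\sqrt{D(\varphi,\alpha)}. \tag{1}$$
Indeed, given $p$, $X$ is sub-Gaussian under $\mathbb P_0$ with variance parameter $O(p)$. Apply the entropy inequality and average over $p$.
- **Volumes.** Under $dw$, the density of $R$ is at most
$$N^K\prod_k(1-R_k^2)^{(M-3)/2}\le N^Ke^{-(M-3)|R|^2/2}. \tag{2}$$

### 2.2 One more example

For an ensemble $\langle\cdot\rangle$ of students and a fresh input, define the *response*
$$g(y,t)=\mathbb E\big[\ln\langle u(y,\sigma(w))\rangle\,\big|\,h(w^t)=t\big].$$
Under this conditioning $h_k(w)=R_kt_k+z_k\cdot w_k$, where $z_k$ is standard Gaussian on the orthogonal complement of $w_k^t$.

If $\varphi_\eta\nu_0=\varphi\nu_0+\eta\psi$ for a signed measure $\psi$, differentiating the Poisson intensity gives
$$\partial_\eta\mathcal F_{\varphi_\eta}(\Sigma)=\alpha\,\mathbb E\int g\,d\psi, \tag{3}$$
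where $g$ belongs to the Gibbs ensemble restricted to $\Sigma$.

The logarithm is Lipschitz on the range of $u$. Estimating the probability of a sign change therefore gives
$$|g(y,t)-g(y,t')|\le C\sum_k\Big\langle\min\Big\{1,\frac{|R_k|\,|t_k-t_k'|}{\sqrt{1-R_k^2}}\Big\}\Big\rangle. \tag{4}$$
This remains true if a small bounded Lipschitz function of $h$ is added to $u$.

With $v=1-u/\max u$, which is bounded away from 1, we also have
$$\ln\langle u\rangle=\ln\max u-\sum_{j\ge1}\frac1j\Big\langle\prod_{i=1}^jv(y,\sigma(w^i))\Big\rangle, \tag{5}$$
where the $w^i$ are independent students.

Suppose that $u=\phi$ and that the student–teacher and student–student overlap vectors both tend to $q\in(0,1)^K$. Each term of (5) is a continuous function of the overlaps after the Gaussian average. Hence $g$ tends to
$$g_q(y,t)=\mathbb E\ln\phi(y,1-2P_1,\dots,1-2P_K),\qquad P_k=H\Big(\frac{q_kt_k}{\sqrt{1-q_k}}+\sqrt{q_k}\,\zeta_k\Big). \tag{6}$$
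Here $H$ is the Gaussian tail function, the $\zeta_k$ are independent standard Gaussians, and $\phi$ is extended multilinearly.

### 2.3 Small overlaps

**Lemma 1.** *For every open box $\Sigma$,*
$$|\mathcal F_\phi(\Sigma)-\mathcal F_0(\Sigma)|\le C\sum_{S\ne\emptyset}|b_S|\prod_{k\in S}\sup_\Sigma|R_k| .$$

*Proof.* Apply (3) along $1+\eta(\phi-1)$, $0\le\eta\le1$. For each $y$, the function $\phi-1$ is a multiple of $\sum_{S\neq\emptyset}b_S\prod_{k\in S}\operatorname{sgn}t_k$.

Fix $j$ students. Reflecting $t_k$ changes one of their $k$th outputs with probability at most $\sum_i\frac2\pi\arcsin|R_k(w^i)|\le j\sup_\Sigma|R_k|$. This bounds the total variation distance between the joint laws of these outputs given $t_k>0$ and given $t_k<0$.

Different units are independent. So the correlation of the $j$th product in (5) with $\prod_{k\in S}\operatorname{sgn}t_k$ is at most $(\max v)^j\prod_{k\in S}(j\sup_\Sigma|R_k|)$. Sum over $j$. ∎

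Under $\mathbb P_0$ the teacher is independent of the data, so the Gibbs mass of $\Sigma$ has mean $\operatorname{vol}\Sigma$. Jensen's inequality gives
$$\mathcal F_0(\Sigma)\le\mathcal F_0+N^{-1}\ln\operatorname{vol}\Sigma. \tag{7}$$
For the same reason, and by concentration, $\mathcal F_0(\Sigma)=\mathcal F_0-o(1)$ if $\Sigma$ is a neighbourhood of 0. Shrinking this neighbourhood in Lemma 1 yields, at every bounded loading,
$$\mathcal F_\phi\ge\mathcal F_0-o(1). \tag{8}$$

### 2.4 The response determines the temperature

Choose $\sigma$ with $B(\sigma)=1$ such that flipping $\sigma_1$ changes the answer. For $1\ll A\ll L$ and $a>0$ put
$$t^{\rm near}=(A\sigma_1,L\sigma_2,\dots,L\sigma_K),\qquad t^{\rm far}=L\sigma,$$
$$\psi_a=(a\,\delta_{y=1}+\delta_{y=-1})\otimes(\delta_{t^{\rm near}}-\delta_{t^{\rm far}}).$$
This measure moves $a$ correctly labelled examples towards the decision boundary for each wrongly labelled one.

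**Lemma 2.** *Let $u=c_ye^{-\beta1[y\neq B]}$ with $\beta>0$. Let $r\in(0,1)^K$ and $x=r_1A/\sqrt{1-r_1^2}$. Suppose the ensemble is carried by a box around $r$, and that for a fixed $d>0$ two independent students satisfy $w_1\cdot w_1'\le1-d$ w.h.p. Then*
$$\int g\,d\psi_a=(1-e^{-\beta})(e^\beta-a+\Delta)H(x).$$
*The error $\Delta$ becomes arbitrarily small on taking first $A$ large, then $L$ large, the box small and $N$ large. The same formula holds for $g_q$, with $\beta=\beta_t$ and $r=q$, uniformly on compact subsets of $(0,1)^K$.*

*Proof.* As $L\to\infty$, every unit whose teacher field is $\pm L$ takes the teacher's sign. Let $P$ be the ensemble probability that unit 1 has the opposite sign at $t^{\rm near}$. The integral tends to
$$a\,\mathbb E\ln\big(1-(1-e^{-\beta})P\big)+\mathbb E\ln\big(1+(e^\beta-1)P\big)=(1-e^{-\beta})(e^\beta-a)\,\mathbb EP+O(\mathbb EP^2).$$
As the box shrinks, $\mathbb EP\to H(x)$. Given $t$, the fields of two students w.h.p. have correlation at most $1-d/2$. Considering their sum gives
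$$\mathbb EP^2\le H\big(x/\sqrt{1-d/4}\big)+o(1),$$
and the first term is negligible compared with $H(x)$ as $A\to\infty$. For $g_q$ the correlation is $q_1/(1+q_1)\le\frac12$, and the same calculation applies. ∎

The response thus changes sign at $a=e^\beta$, whatever the finer structure of the ensemble.

## 3 The matched student

### 3.1 Proof of Theorem 1

The derivative $D'(\alpha)$ is the expected relative entropy of the posterior prediction for a new label with respect to the label's marginal law. It increases with $\alpha$, by convexity of relative entropy.

Given the data, the teacher and matched students are exchangeable (the Nishimori identity). Together with Pinsker's inequality this gives
$$D'(\alpha)\ge\tfrac12\theta^2\,\mathbb E(\langle B\rangle-b_\emptyset)^2=\tfrac12\theta^2\,\mathbb E\langle\mathcal C(R)\rangle. \tag{9}$$

At temperature $T_s$, normalize $u$ to have mean 1 over $\sigma$ for each $y$. Then
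$$\mathbb E_\phi Z_u(\Sigma)=\int_{R\in\Sigma}e^{\alpha N\omega_s\mathcal C(R)}\,dw, \tag{10}$$
where $\omega_s$ is continuous in $\beta_s$ and equals $\omega$ at $\beta_t$.

Since $n\ge2$, we have $\mathcal C\le|R|^2$. So (2) and (10) give $D=O(N^{-1}\ln N)$ for small $\alpha$. Restricting $Z_\phi$ to a small fixed neighbourhood of $w^t$ and using Jensen's inequality gives $D\ge c\alpha-C$. Thus $\alpha_c$ is well defined and bounded away from 0 and $\infty$.

For $\alpha\le\alpha_c-\delta$, convexity gives $D'\le N^{-1/4}/\delta$. By (9), the Bayes error $\frac12\mathbb E(1-|\langle B\rangle|)$ tends to $\frac12(1-|b_\emptyset|)$. This proves (a).

For (b), transitivity and $|R_kR_l|\le(R_k^2+R_l^2)/2$ give
$$\alpha\omega\,\mathcal C(R)\le\frac\alpha{\bar\alpha}\frac{|R|^2}{2K}+O(|R|^3). \tag{11}$$
Take $\alpha$ near $\alpha_c$ and $\beta_s$ near $\beta_t$. By (F), the combined exponent in (2) and (10) is non-positive on a fixed ball around 0. Outside that ball it is non-positive wherever $\mathcal C\le2c_0$, if $c_0$ is small. Hence
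$$\mathbb E_\phi Z_u(\mathcal C\le2c_0)\le(2N)^K.$$
By concentration, (b) follows as soon as $\mathcal F_\phi\ge N^{-1/4}$.

For $u=\phi$ this holds by the definition of $\alpha_c$, and (9) then gives $D'(\alpha_c)\ge c>0$. For other temperatures, Jensen's inequality under the posterior and the Nishimori identity give
$$\mathcal F_\phi\ge D(\alpha)-\alpha\int\phi\ln(\phi/u)\,d\nu_0\ge N^{-1/4}+c(\alpha-\alpha_c)-C(\beta_s-\beta_t)^2 .$$
Take $C_0\ge C/c$. ∎

### 3.2 Modified teachers that stay hidden

Let $\psi$ be a signed measure in $(y,t)$ with smooth compactly supported density and zero mass for each label. Given $q_*>0$, we call $\psi$ a *test* if
$$\int g_q\,d\psi\le-1\quad\text{for all }q\in\mathcal Q=[q_*,1-q_*]^K .$$
Put $\phi_\eta=\phi+\eta\,d\psi/d\nu_0$. We always take $\eta$ so small that $\phi/2\le\phi_\eta\le2\phi$.

**Lemma 3.** *Assume (F). There are $q_*,\kappa>0$ such that every test satisfies, for all sufficiently small $\eta>0$,*
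$$\limsup_N D(\phi_\eta,\alpha_c+\kappa\eta)\le C_\psi\eta^3. \tag{12}$$

We prove this now for $\Gamma$-invariant tests. The extension to all tests is in section 4.3.

*Step 1: concentration of the overlap.* Reveal $Y_k=s_k\sqrt M\,w_k^t+z_k'$, with independent standard Gaussian vectors $z_k'$. Under $\mathbb P_0$ let $Y_k$ be pure noise. With $\ell=\lceil\ln N\rceil$, choose $i$ uniformly from $\{\ell,\dots,2\ell-1\}$. Then choose the $s_k$ independently and uniformly in $[i/\ell^2,(i+1)/\ell^2]$.

This changes $D$ by at most $\max s_k^2/2=o(1)$. W.h.p. it changes all posterior weights by factors $e^{o(N)}$.

Let $\mathcal L=2s_kR_k+M^{-1/2}z_k'\cdot w_k$. Omitting the normalizing constant of the new factor, we have $\partial_{s_k}\ln Z=M\langle\mathcal L\rangle$ and
$$\partial_{s_k}^2\ln Z=M^2\langle(\mathcal L-\langle\mathcal L\rangle)^2\rangle+2M\langle R_k\rangle .$$
Integrating bounds the thermal variance of $\mathcal L$ by $O(1/N)$ on average over $s_k\in[0,1]$. Moreover $M^{-1}\ln Z+s_k^2$ is convex in $s_k$ and has fluctuations $O(N^{-1/2})$. Comparing its derivative with difference quotients of step $N^{-1/4}$ yields
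$$\int_0^1\mathbb E\langle|\mathcal L-\mathbb E\langle\mathcal L\rangle|\rangle\,ds_k\le CN^{-1/4}.$$

Put $q_k=\mathbb E\langle R_k\rangle=\mathbb E|\langle w_k\rangle|^2$. Gaussian integration by parts and the Nishimori identity give
$$\operatorname{Cov}(R_k,\mathcal L)=s_k\big(2\mathbb E\langle R_k^2\rangle-\mathbb E[\langle R_k\rangle^2]-q_k^2\big)\ge s_k\operatorname{Var}R_k .$$
Hence $R-q\to0$ in probability, on average over $s$. The same holds for student–student overlaps.

Each $q_k$ is nondecreasing in every $s_l$. For invariant $\psi$, all $q_k$ coincide when all $s_l$ do. Telescoping over $i$ shows that $|q_k-q_l|$ has mean at most $1/\ell$.

*Step 2: a gap in the overlap.* For teacher law and weight $\phi_\eta$, formula (10) holds with $\omega_s\mathcal C$ replaced by a power series $\sum_{j\ne0}c_j(\eta)R^j$ over multi-indices. Its coefficients are the squared Hermite coefficients of $\phi_\eta$, averaged over $y$.

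The sum of these coefficients is bounded independently of $\psi$. Those of degree one are $O_\psi(\eta^2)$, and those of degree two are within $O_\psi(\eta)$ of their values at $\eta=0$. By (2), (11) and (F), there is $q_0>0$, independent of $\psi$, such that the region $C_\psi\eta^2\le|R|\le q_0$ has exponentially small expected weight. So does the region $\max_k|R_k|\ge1-2q_*$, if $q_*$ is small.

Since $Z_{\phi_\eta}$ is a likelihood ratio, it is at least $e^{-\sqrt N}$ w.h.p. Both regions therefore have vanishing posterior mass. Take $q_*<q_0/(2\sqrt K)$. Then, with probability tending to one over $s$,
$$|q|\le C_\psi\eta^2\quad\text{or}\quad q\in\mathcal Q. \tag{13}$$
Invariance of $\psi$ is used only to obtain (13).

*Step 3: differentiation.* Along $\alpha=\alpha_c+\kappa\eta$, with the side information included,
$$\frac{dD}{d\eta}=\alpha\,\mathbb E\int g\,d\psi+\kappa\,\mathbb E\int g\,\phi_\eta\,d\nu_0,$$
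where $g$ is the response of the posterior with weight $\phi_\eta$. Differentiating the weight itself contributes $N^{-1}\partial_\eta\mathbb E_0Z=0$.

If $q\in\mathcal Q$, then (6) bounds the derivative by
$$\alpha(-1+C_\psi\eta)+\kappa\ln(2\max\phi)+o(1).$$
This is at most $o(1)$ for a small $\kappa$ independent of $\psi$.

In the other case of (13), Jensen's inequality gives $\int g\,d\nu_0\le0$. In the remaining integrals, against $\psi$ and $(\phi_\eta-1)\nu_0$, we may subtract $g(y,0)$. Then (4) bounds the derivative by $C_\psi\eta^2+o(1)$.

Average over $s$ and integrate over $\eta$, using bounded convergence and $D(\alpha_c)\to0$. This gives (12). ∎

## 4 The mismatched student

### 4.1 A criterion for exclusion

Fix $u$ and $\alpha=\alpha_c$. Call $r\in[-1,1]^K$ *excluded* if some open box $\Sigma\ni r$ satisfies $\limsup(\mathcal F_\phi(\Sigma)-\mathcal F_0)<0$. We shall show that every $r\ne0$ is excluded when $u$ is not matched.

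Two cases are immediate for every $u$.

- If some $|r_k|=1$, the volume bound (2) suffices.
- If $r\neq0$ and $b_S\prod_{k\in S}r_k=0$ for all non-empty $S$, use Lemma 1, (7) and (2).

In all other cases consider, with $\zeta$ standard Gaussian,
$$\chi(y,h)=\mathbb E\,\phi\Big(y,\big(\operatorname{sgn}(r_kh_k+\sqrt{1-r_k^2}\,\zeta_k)\big)_k\Big).$$
This is the density of $(y,h(w))$ with respect to $\nu_0$ for a student with overlap $r$. It is not identically 1, so $J=\int\chi\ln\chi\,d\nu_0>0$. Put $\iota=\kappa J/(4\limsup\alpha_c)$, which does not depend on $\psi$.

**Lemma 4.** *Let $\psi$ satisfy (12). Suppose that on all sufficiently small boxes $\Sigma\ni r$, the restricted Gibbs ensemble satisfies $\mathbb E_{\phi_\eta}\int g\,d\psi\ge-\iota-o(1)$ for all small $\eta$. Then $r$ is excluded.*

*Proof.* Split a training set of loading $\alpha_c+\kappa\eta$ at random into two parts, of loadings $\alpha_c$ and $\kappa\eta$. Let $X$ be the logarithm of the unrestricted partition function with weight $u$ on the first part and $\chi$ on the second.

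Under $\mathbb P_0$ each factor $\chi$ has mean 1. Jensen's inequality gives $\mathbb E_0X\le N\mathcal F_0$.

Under $\mathbb P_{\phi_\eta}$, restrict the integral to $\Sigma$ and apply Jensen's inequality in the Gibbs ensemble of the first part. For small $\Sigma$ and $\eta$, each example of the second part contributes at least $J/2$ in expectation. With (3) this gives
$$N^{-1}\mathbb E_{\phi_\eta}X\ge\mathcal F_\phi(\Sigma)-\alpha_c\iota\eta+\kappa\eta J/2-o(1).$$
Now (1) and (12) yield
$$\mathcal F_\phi(\Sigma)\le\mathcal F_0-\kappa\eta J/4+C_\psi\eta^{3/2}+o(1).$$
Choose $\eta$ small. ∎

We construct tests from point masses. By (4) and (6), smoothing with a narrow product kernel changes all relevant integrals arbitrarily little. If $\int g_q\,d\psi<0$ uniformly on $\mathcal Q$, a positive multiple of the smoothed $\psi$ is a test.

### 4.2 Students that miss a hidden unit

Suppose some $r_k=0$. We construct an invariant test that vanishes when any single $t_l$ is integrated out. By (4), $\int g\,d\psi$ then tends to zero as the box shrinks, and Lemma 4 excludes $r$ for every $u$.

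The multilinear polynomial $f=1+\theta B$ is irreducible over $\mathbb R$. Indeed, two non-constant factors would involve disjoint sets of variables. Each would have constant sign on the cube, so their product would take at least three values there. But $f$ takes only two.

By transitivity no $\partial_kf$ vanishes identically, and $f$ divides none of them. Since
$$f^K\,\partial_1\cdots\partial_K\ln f\equiv(-1)^{K-1}(K-1)!\prod_k\partial_kf\pmod f,$$
the mixed derivative of $\ln f$ is not zero. So the Taylor series of $\ln f(1-2P_1,\dots,1-2P_K)$ at $P=0$ contains a non-zero term $c_jP^j$ with all $j_k\ge1$. Take the lexicographically first such $j$, and put
$$\psi=-\operatorname{sgn}(c_j)\;\delta_{y=1}\otimes\bigotimes_k(\delta_{A_k}-\delta_L).$$

As $L\to\infty$, formula (6) gives $\int g_q\,d\psi\to-\operatorname{sgn}(c_j)\,\mathbb E\Lambda_1(P)$, with $P_k$ evaluated at $t_k=A_k$. Here $\Lambda_1$ is obtained from the logarithm by subtracting, for each $k$ in turn, the value at $P_k=0$. On $[0,1]^K$ we have successive expansions
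$$\Lambda_k=P_k^{j_k}\Lambda_{k+1}(P_{k+1},\dots,P_K)+O(P_k^{j_k+1}),\qquad\Lambda_{K+1}=c_j .$$
The $P_k$ are independent. Laplace's method gives, uniformly on $\mathcal Q$,
$$\ln\mathbb EP_k^{\,i}\sim-\frac{i}{1+iq_k}\,\frac{q_k^2A_k^2}{2(1-q_k)}\qquad(A_k\to\infty),$$
so $\mathbb EP_k^{\,i+1}=o(\mathbb EP_k^{\,i})$.

Choose $A_K$ large, then $A_{K-1}$, and so on, and finally $L$. Then $\int g_q\,d\psi<0$ uniformly on $\mathcal Q$. Averaging over $\Gamma$ preserves both this inequality and the vanishing marginals.

### 4.3 Completion of Lemma 3

Apply the cases treated so far to $u=\phi$, for which $\mathcal F_0\le0$. The compact set $\{|r|\ge q_0,\ \min_k|r_k|=0\}$ then has a neighbourhood $U$ with $Z_\phi(U)\le e^{-cN}$ w.h.p.

Now let $\psi$ be arbitrary. The training sets for $(\phi,\alpha_c)$ and $(\phi_\eta,\alpha_c+\kappa\eta)$ can be coupled so that they differ in $O_\psi(\eta)N$ examples. The two weights differ by a factor $e^{O_\psi(\eta)}$ per example. For small $\eta$, the set $U$ therefore has vanishing mass under the modified posterior too.

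Decrease $q_*$ according to $U$, which does not depend on $\psi$. Then (13) holds without invariance, and Step 3 proves Lemma 3 for all tests. ∎

### 4.4 Students correlated with every hidden unit

Let $u$ be unmatched and all $r_k\ne0$. Changing the signs of some $w_k$, and changing $u$ accordingly, we may assume $r\in(0,1)^K$. There are two cases.

*Case 1: $\ln u$ is not of the form $c\ln\phi+c_y$ with $c>0$.* By linear algebra there are numbers $v(y,\sigma)$, summing to zero for each $y$, such that
$$\sum v\ln\phi=-2,\qquad\sum v\ln u\ge0.$$
Take $\psi=\sum v(y,\sigma)\delta_{(y,L\sigma)}$. As $L\to\infty$, we have $g_q(y,L\sigma)\to\ln\phi(y,\sigma)$ uniformly on $\mathcal Q$. Likewise $g(y,L\sigma)\to\ln u(y,\sigma)$ uniformly over ensembles on a small box. So Lemma 4 applies.

*Case 2: $u=c_ye^{-\beta1[y\ne B]}$ with $\beta>0$ and $\beta\neq\beta_t$.* Choose $a$ strictly between $e^\beta$ and $e^{\beta_t}$, and put $\psi=\operatorname{sgn}(\beta-\beta_t)\,\psi_a$.

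For large $N$, the restricted Gibbs measure w.h.p. has density at most $e^{C(r)N}$ with respect to $dw$. The constant does not depend on the box or on $\psi$. A cap $\{w_1':w_1\cdot w_1'>1-d\}$ has volume below $e^{-2C(r)N}$ for small $d$. So the hypothesis of Lemma 2 holds.

That lemma gives $\int g_q\,d\psi<0$ uniformly on $\mathcal Q$, while $\mathbb E\int g\,d\psi>0$. Again Lemma 4 applies.

### 4.5 Proof of Theorem 2

Every $r\ne0$ is now excluded. Cover $\{|r|\ge\tau\}$ by finitely many of the corresponding boxes. By (8) and concentration, this set has Gibbs mass at most $e^{-cN}$ w.h.p. at $\alpha_c$. Raising the loading by $\delta$ changes each $\ln Z_u(\Sigma)$ by at most $C\delta N$. This proves the first assertion.

Let $n\ge3$ and $\alpha\le\alpha_c+1$. As $\Sigma$ shrinks to $r$, Lemma 1, (7) and (2) bound $\limsup(\mathcal F_\phi(\Sigma)-\mathcal F_0)$ by
$$-\frac{|r|^2}{2K}+C|r|^3 .$$
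This is negative for $0<|r|\le r_0$, with $r_0$ fixed. By (8), every shell $\tau\le|R|\le r_0$ has vanishing Gibbs mass at all these loadings. So the $\delta$ belonging to $r_0$ serves for every $\tau$. ∎

## 5 Why is the minimum-error student late?

### 5.1 Reduction

Let $B$ be the parity function, and let $Ne_\varphi(\Sigma)$ be the expected minimal training error over $R\in\Sigma$ at loading $\alpha_c$. We show that every $r\in(0,1]^K$ lies in an open box with
$$\liminf\,(e_\phi(\Sigma)-e_0)>0. \tag{14}$$

This suffices. Reversing an even number of the $w_k$ leaves the machine unchanged, so finitely many such boxes and their reflections cover $\{\mathcal C\ge2\tau\}$. By (1), the unrestricted minimum is $Ne_0+o(N)$. Concentration gives a gap of $cN$ errors, which survives the addition of $\delta N$ examples for small $\delta$.

By (1) and Lemma 3, every test satisfies $e_{\phi_\eta}(\Sigma)\ge e_0-C_\psi\eta^{3/2}-o(1)$. So it is enough to find a test that lowers $e_\phi(\Sigma)$ linearly in $\eta$.

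Assume first that some $r_k<1$, say $r_1<1$. Use $\psi_a$ with $\sigma=(1,\dots,1)$ and $a>e^{\beta_t}$. By Lemma 2, after smoothing it is a positive multiple of a test.

Put $j=\alpha_c\eta N$. The original and modified training sets share a Poisson *base* set. The original set also contains $j$ wrongly labelled and $aj$ correctly labelled far examples. The modified set contains near examples in their place. Poisson fluctuations of these counts change minimal errors by $o(N)$ and are suppressed.

All minima below are over $\Sigma$. The smoothing width, the box and $\eta$ are chosen small after $A$ and $L$.

### 5.2 Far wrong labels cannot be fitted

**Lemma 5.** *Adding the $j$ wrongly labelled far examples to the base raises the expected minimum by at least $j(1-C/L^2)-o(N)$. The constant $C$ does not depend on $A$, $L$ or $\eta$.*

*Proof.* There is a fixed $\gamma>0$ such that the expected minimum for the base is at least $3\gamma\alpha_cN$ for small $\eta$. Random thinning shows that the expected minimum divided by the Poisson intensity is nondecreasing. Hence $m=2j/\gamma$ further base examples raise the minimum by at least $2\gamma m$ w.h.p.

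Let $\mathcal G$ be the set of students within $j$ errors of the base minimum. Let $W_k=\mathbb E_z\sup_{\mathcal G}z_k\cdot w_k$ be its Gaussian width in unit $k$. We claim that $W_k\le C\sqrt j$ w.h.p.

Take $k=1$, and condition on everything in the $m$ new examples except the matrix $Z$ whose rows are their vectors $z_1$. Each $w\in\mathcal G$ determines the vector $s\in\{\pm1\}^m$ of outputs that unit 1 would need in order to fit all of them. This divides $\mathcal G$ into at most $2^m$ classes. By Gaussian concentration, some class has width $W\ge W_1-\sqrt{2m\ln2}$.

W.h.p. this class contains a $w$ with $s\cdot Zw_1/\sqrt m\ge W-\sqrt m$. By Chevet's inequality, w.h.p. all its members satisfy $|Zw_1|\le W+2\sqrt m$. Thus
$$|Zw_1-Ws/\sqrt m|^2\le6W\sqrt m+4m .$$
The teacher fields add a vector of norm $O(\sqrt m)$. Each wrong sign contributes at least $W^2/m$ to the squared distance from $Ws/\sqrt m$.

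So if $W_1/\sqrt m$ exceeds a suitable constant, $w$ makes at most $\gamma m$ new errors. The minimum then rises by at most $j+\gamma m<2\gamma m$. This proves the claim.

For the $j$ far examples, Chevet's inequality now gives $\sum_{\mu,k}(z_k^\mu\cdot w_k)^2\le Cj$ uniformly on $\mathcal G$, w.h.p. Fitting one of them requires $|z_k^\mu\cdot w_k|\ge r_kL/2$ for some $k$. Members of $\mathcal G$ therefore fit at most $Cj/L^2$ of them. All other students already exceed the base minimum by $j$. ∎

### 5.3 Near wrong labels can be fitted in pairs

Put $\varrho=r_1/\sqrt{1-r_1^2}$ and $x=\varrho A$. A fixed student fits a wrongly labelled near example with probability about $H(x)$. Minimizing does much better.

**Lemma 6.** *For large $A$ and then large $L$, adding the $j$ wrongly labelled near examples to the base raises the expected minimum by at most $j(1-4aH(x))+o(N)$.*

*Proof.* Consider the base together with any fixed number, at most $j$, of these examples. For a student $w$, let $v$ be the normalized component of $w_1$ orthogonal to $w_1^t$. Its first output is the sign of the reduced field $\varrho(w)t_1+z_1\cdot v$, where $\varrho(w)=R_1/\sqrt{1-R_1^2}$. Let $\mathcal S$ be the set of vectors $v$ of students within one error of the minimum.

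*Step 1: many small fields.* Standard union bounds give $c_1>0$ such that w.h.p. every set of at most $c_1M+1$ examples has two properties:

- the matrix of their vectors $z_1$ has least singular value at least $\sqrt M/2$;
- $\sum_\mu(2\varrho|t_1^\mu|+1)^2<M/4$.

The constant $c_1$ does not depend on $A$ or $L$, provided $\eta$ is small. Consequently, prescribing reduced fields in $[-1,1]$ on such a set, at fixed $R_1$, leaves a non-empty connected sphere of vectors $v$.

Fix $d\in(0,1)$ and start from a minimizer. Freeze all reduced fields of modulus at most $d$. If there are fewer than $c_1M$ of them, move $v$ towards a point where one more field vanishes. Stop as soon as a new field reaches modulus $d$. No output changes during this motion. Repeating it produces a minimizer with at least $c_1M$ small fields, of which at least $c_1M/2$ belong to base examples.

After deleting any one example, a minimizer is within one error of the new minimum. Mecke's formula for the base process therefore gives, for fresh standard Gaussians $t_1$ and $z$ and a small enough box,
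$$\mathbb P\big(\exists v\in\mathcal S:\ |\varrho t_1+z\cdot v|\le2d\big)\ge2c_2 .$$
Here $c_2>0$ does not depend on $d$, $A$ or $L$. With probability at least $c_2$ over the data, the conditional probability of this event is at least $c_2$. Call such data *good*.

*Step 2: a batch of examples.* Put $\lambda=c_2/(16a)$, $m=\lceil\lambda/H(x)\rceil$ and $\rho=x^{-3/4}$. Choose $\ell$ so that, among $\ell$ independent Poisson($\lambda$) variables, some variable is at least 2 with probability above $3/4$.

We claim that for good data, small $d$ and large $x$, the following has probability at least $2/3$: among $m$ fresh Gaussian vectors $z$, two satisfy $z\cdot v>x+x^{-2}$ for the same $v\in\mathcal S$.

Suppose first that $\mathcal S$ contains $\ell$ points at mutual distances at least $\rho$. A single $z$ exceeds the threshold at a given point with probability $(1+o(1))H(x)$. It does so at two given points with probability at most
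$$H\big(x(1+\rho^2/8)\big)\le e^{-\sqrt x/8}H(x).$$
As $x\to\infty$ the $\ell$ counts therefore become independent Poisson($\lambda$) variables, and the claim follows.

Otherwise $\mathcal S$ is a union of at most $\ell$ pieces $\mathcal S_i$, each within distance $\rho$ of one of its points $v_i$. Let $W_i$ now denote the Gaussian width of $\mathcal S_i$. Then $\mathbb E\sup_{\mathcal S_i}|z\cdot(v-v_i)|\le2W_i$. Since $\varrho t_1$ has bounded density, good data satisfy
$$c_2\le C\sum_i(d+W_i).$$
Fix $d=c_2/(2C\ell)$. Then some piece has $W_i\ge d$.

Write $z=\zeta v_i+z'$ with $z'\perp v_i$. Since $mH(x-d/10)\to\infty$, two vectors of the batch have $\zeta>x-d/10$, with probability tending to one as $x\to\infty$. Their transverse parts $z'$ and $z''$ are still independent Gaussians.

The transverse projection of $\mathcal S_i$ has radius at most $\rho$ and width $W\ge d-\rho^2$. Gaussian suprema over it fluctuate by $O(\rho)=o(1)$. So there is $v\in\mathcal S_i$ with $(z'+z'')\cdot v\ge\sqrt2\,W-o(1)$, while each summand is at most $W+o(1)$. Both summands are then at least $(\sqrt2-1)W-o(1)\ge d/3$.

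Finally $v\cdot v_i\ge1-\rho^2/2$ and $x\rho^2\to0$. Both values of $z\cdot v$ are thus at least $x-d/10+d/3-o(1)$. This proves the claim.

*Step 3: the gain.* Choose the smoothing and the box so that $|\varrho(w)t_1-x|\le x^{-2}$ for near examples. Apply the claim to the vectors $-z_1$ of a batch of $m$ wrongly labelled near examples. It yields a student within one error of the minimum whose first output is reversed on two of them.

This student was chosen without looking at the other units of the batch. For large $L$ those units keep the teacher's signs on the two examples with probability close to one. So with overall probability at least $c_2/2$, the batch raises the minimum by at most $1+(m-2)$. It never raises it by more than $m$.

The expected increase per example is therefore at most $1-c_2/(2m)\le1-4aH(x)$. Sum over successive batches. ∎

### 5.4 Proof of Theorem 3

Keeping the current minimizer shows that each correctly labelled near example costs at most $2H(x)$ in expectation, for large $L$. Correctly labelled far examples have non-negative cost. Lemmas 5 and 6 give
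$$e_\phi(\Sigma)-e_{\phi_\eta}(\Sigma)\ge\alpha_c\eta\,\big(2aH(x)-C/L^2\big)-o(1).$$
For large $L$ this is the required linear decrease.

It remains to treat $r=(1,\dots,1)$. Modify $\psi_a$ by sending the wrongly labelled mass to $(-L,L,\dots,L)$, where its label is correct. This part contributes at most $\beta_t$ to $\int g_q\,d\psi$. The correctly labelled part contributes at most $-ca$ uniformly on $\mathcal Q$, for fixed large $A$ and all large $L$. So for large $a$ we again have a multiple of a test.

All inserted examples are now correctly labelled, and their cost tends to zero as the box shrinks. Lemma 5 supplies the linear decrease. This proves (14).

Finally we check the hypothesis $\liminf e_0>0$ in the stated cases. Given $p$,
$$\mathbb E_\phi[Z_\phi\mid p]=\int(1+\theta^2\mathcal C)^p\,dw .$$
Use (2), the arithmetic–geometric mean inequality, and the concavity of $\ln\sin$ in the angles $\arccos|R_k|$. They give $D=O(N^{-1}\ln N)$ at every loading below
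$$\alpha_*=\inf_{0<\vartheta<\pi/2}\frac{-\ln\sin\vartheta}{\ln\big(1+\theta^2(1-2\vartheta/\pi)^K\big)}.$$
Hence $\liminf\alpha_c\ge\alpha_*$.

For $p\ge M$ the machine realizes at most $(ep/M)^N$ labellings, by the counting argument of [19]. A union bound gives $\liminf e_0>0$ whenever $K\alpha_*>1$ and $2^{\alpha_*}>eK\alpha_*$.

For fixed $K$ we have $\alpha_*\ge c/\theta^2$, so these inequalities hold for small $\theta$.

For fixed $\theta<1$, split the infimum at $\vartheta=(\ln K)/K$. Below this value the ratio is at least $(\ln K-\ln\ln K)/\ln(1+\theta^2)$. Above it the ratio is at least $\frac12(1-2\vartheta/\pi)^{2-K}$, which exceeds $\sqrt K$ for large $K$. Since $1+\theta^2<2$, the inequalities hold for large $K$. ∎

## 6 Conclusions

At a first-order Aha transition, the teacher's temperature is the only positive temperature at which a Gibbs student follows the optimal jump. For order index at least three, every other choice keeps guessing for an extensive number of further examples. Training with noise therefore decides whether anything is learned at all in this range.

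The mechanism is isolated in Lemma 2. Moving examples towards the decision boundary helps an ensemble at inverse temperature $\beta$ when fewer than $e^\beta$ correct labels are moved per wrong label, and harms it when more are. Two different temperatures always disagree about some such move. For the parity machine above capacity, minimization gains at every such ratio, because it can give up one fitted example to win two wrong labels.

Several cases are not covered. We have not treated input noise, second-order transitions, or weights that depend on the size of the fields. At $T_s=0$ we have treated only the parity machine above its storage capacity, and there we prove that the jump is missed, not that the error stays exactly $\frac12$ on a whole interval. The proofs give no useful numerical lower bound on the delay.
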